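# SMOOTH EXPONENTS, INCONSISTENT GRADIENTS: BACKPROPAGATING THROUGH THE LYAPUNOV SPECTRUM OF GAUSSIAN-DRIVEN TANH NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lyapunov regularizers such as gradient flossing estimate the exponents of a recurrent network on a window of $m$ steps and backpropagate through the estimate. Whether this approximates the gradient of the true exponents has been an open question. We settle it for tanh networks of any fixed width $d\ge2$, driven by full-rank i.i.d. Gaussian inputs, whose recurrent matrix has no vanishing minor. The exponents are distinct, and they are $C^\infty$ functions of the recurrent weights and biases. Nevertheless, at fixed batch size, the backpropagated gradient of the flossing penalty on the top $k$ exponents converges to the true gradient **if and only if** the first $k$ compound matrices of the recurrent matrix are sign-balanced, a condition of total-positivity type. This condition forces $\lambda_1<0$, and at most a fraction $2^{d-d^2}$ of sign patterns allow it. When it fails and $k\ge2$, every coordinate of the gradient keeps an error that does not shrink with $m$, even after averaging over $e^{cm}$ sequences. If also $\lambda_1\ge0$, the error exceeds $e^{\delta\sqrt m}$ with high probability. In contrast, truncating backpropagation at a depth of order $\log m$ recovers the gradient of every exponent from a single sequence, at a polynomial rate.

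## 1 INTRODUCTION

A recurrent network transports gradients through products of Jacobians, whose growth rates are the Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$. *Gradient flossing* (Engelken, 2023) turns these rates into a training signal. It computes estimates $\hat\lambda_i$ by a QR recursion over $m$ steps, forms the penalty $\sum_{i\le k}\hat\lambda_i^2$, and backpropagates through the recursion. The method presupposes that, for long windows,

$$\nabla_\theta\hat\lambda_i\;\approx\;\nabla_\theta\lambda_i . \tag{1}$$

Anonymous (2027) proved that the exponents of an input-driven network are deterministic. For full-rank inputs, that paper also proved a central limit theorem with a diffusion scale $\sigma>0$. These results justify the *value* of the penalty, but training uses its *gradient*. Appendix E.5 of that paper identifies the two missing steps: the exponents should be differentiable (Conjecture E.1), and the backpropagated gradient should converge to their derivative.

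For tanh networks with full-rank Gaussian inputs and generic weights, we show that the first step holds and that the second fails outside an explicit, narrow class. The failure occurs even in strongly contracting networks, where no gradient explodes.

The cause is geometric. The frame carried forward by the QR recursion occasionally comes within an angle $\varepsilon$ of the directions that later Jacobians will suppress. This happens at a rate proportional to $\varepsilon$. It changes the accumulated log-growth by only $\log(1/\varepsilon)$, but it changes the derivative by $1/\varepsilon$. A batch of $B$ windows contains such events with $\varepsilon\approx1/(mB)$, and each is large enough to cancel the averaging over all $mB$ steps.

**Contributions.** In this setting we prove the following.

(i) **A smooth objective.** The exponents are distinct, and both they and $\sigma$ are $C^\infty$ in the recurrent weights and biases (Theorem 3.1).

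(ii) **An exact criterion.** At fixed batch size, the top-$k$ flossing gradient is consistent exactly when the minors of orders $1,\dots,k$ of the recurrent matrix satisfy a sign condition. No network with $\lambda_1\ge0$ satisfies it (Corollary 4.4).

(iii) **An exponential batch size.** If an exponent or penalty is sensitive to an order at which the sign condition fails, then $e^{cm}$ sequences do not remove the error in its gradient (Theorem 4.2). A batch of size $e^{Cm}$ does (Theorem 5.1).

(iv) **A consistent replacement.** Backpropagation truncated at logarithmic depth is consistent in the contracting, critical and chaotic regimes alike (Theorem 5.1).

### 1.1 Related work

**Lyapunov regularization.** Engelken (2023) introduced flossing, Anonymous (2027) added a variance penalty, and Wöhrer & Kuehn (2026) penalize finite-time exponents of neural ODEs. We take from Anonymous (2027) the question, the use of saturation to steer directions, and the bounded corrector.

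**Dependence of exponents on parameters.** Ruelle (1979) proved analyticity in the presence of an invariant cone, and the positive half of our criterion rests on the same cone contraction. For independent matrices, regularity was studied by Simon & Taylor (1985) and Le Page (1989). The idea that repeated multiplication produces a smooth density appears in that work. Wang (2022) studies limit theorems for derivatives of independent products. Tangencies between expanding and contracting directions are central to Gorodetski & Kleptsyn (2021) and Bezerra & Duarte (2022).

The closest precedent for our negative result is in spectral theory, where derivatives of log-determinants have Cauchy fluctuations (Aizenman & Warzel, 2015). Our one- and two-point estimates play the roles of those of Wegner (1981) and Minami (1996). In a recurrent network, the factors are dependent and the parameter also moves the trajectory that generates them. Our bounds hold at each fixed admissible weight, including those at which that trajectory is unstable.

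**Pathwise derivatives of long-time averages.** These are known to be valid under contraction-type hypotheses (Assaraf et al., 2015; Flynn, 2016) and to behave badly under chaos (Eyink et al., 2004; Metz et al., 2021). Truncation is a classical remedy (Williams & Peng, 1990). For Lyapunov exponents, we show that contraction of the network does not suffice, and that truncation works without it.

## 2 SETUP

Fix a width $d\ge2$ and consider

$$h_t=\tanh(a_t),\qquad a_t=Wh_{t-1}+b+\xi_t,\qquad h_0\in\mathcal X:=[-1,1]^d, \tag{2}$$

where $\xi_t=W_uu_t$ is the input drive. The parameter is $\theta=(W,b)$. Put

$$D_t=D(a_t):=\operatorname{diag}(1-h_{t,l}^2)_{l\le d},\qquad J_t=D_tW,\qquad J_{s\to t}=J_t\cdots J_{s+1}.$$

**Standing assumptions.**

**Assumption 1** (Inputs). The $\xi_t$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma$ fixed and positive definite.

**Assumption 2** (Dense weights). $W$ is invertible and has no zero entry.

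**Assumption 3** (Generic weights). Every square minor of $W$ is nonzero.

Assumption 3 implies Assumption 2 and holds for almost every $W$. Under Assumptions 1 and 2, Anonymous (2027, Theorems 3.1 and 4.1, Lemma D.1, Proposition 4.2) gives two facts, for every $h_0$. First, the singular values satisfy $\frac1m\log s_i(J_{0\to m})\to\lambda_i$ almost surely, with deterministic limits. Second, for every unit vector $v$,

$$m^{-1/2}\big(\log|J_{0\to m}v|-m\lambda_1\big)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad \sigma>0. \tag{3}$$

**The estimator.** Starting from an orthogonal matrix $Q_0$, factor $J_tQ_{t-1}=Q_tR_t$, where $R_t$ is upper triangular with positive diagonal. For $B$ independent input sequences, set

$$\hat\lambda_i=\frac1{mB}\sum_{\text{sequences}}\ \sum_{t=1}^m\log R_t[i,i]. \tag{4}$$

The *backpropagated gradient* is the exact derivative in $\theta$, with the inputs and the initial pairs $(h_0,Q_0)$ held fixed. These pairs are arbitrary. We write $\Lambda_j=\lambda_1+\dots+\lambda_j$ and define $\hat\Lambda_j$ likewise.

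Constants $c,C>0$ and $\rho\in(0,1)$ may depend on the network and the penalty, and may change between lines. They do not depend on $m$, $B$ or the initial pairs.

## 3 SMOOTHNESS OF THE LYAPUNOV SPECTRUM

We first show that the right side of equation 1 exists, and that equation 1 holds in expectation.

**Theorem 3.1** (Smooth, simple spectrum). *Under Assumptions 1 and 2:*

*(i) $\lambda_1>\dots>\lambda_d$.*

*(ii) The exponents $\lambda_i$ and the scale $\sigma$ are $C^\infty$ functions of $\theta$ on the open set defined by Assumption 2.*

*(iii) For all $i$ and $n\ge1$, $\ \big|\mathbb E\,\nabla_\theta\log R_n[i,i]-\nabla_\theta\lambda_i\big|\le C\rho^n$.*

**Proof strategy.** One step randomizes only $d$ of the $d^2$ degrees of freedom of a Jacobian. Conjugation by $W$ turns diagonal perturbations into off-diagonal ones, so a long enough product has a density on all $d\times d$ matrices. Longer products have smoother densities (Lemma B.1). A power of the transition operator therefore depends smoothly on $\theta$ in operator norm, and perturbation theory applies.

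## 4 BEYOND THE MEAN: WHEN BACKPROPAGATION CONVERGES

By Theorem 3.1(iii), the backpropagated gradient of $\hat\lambda_i$ has bias $O(1/m)$. Whether it concentrates depends on the signs of the minors of $W$.

**Definition 4.1** (Balance). The *compound matrix* $A^{(j)}$ is the matrix of $j\times j$ minors of $A$, indexed by $j$-element subsets of $\{1,\dots,d\}$. It is *balanced* if there are signs $\epsilon,\varsigma_I\in\{\pm1\}$ such that $\operatorname{sign}A^{(j)}_{II'}=\epsilon\,\varsigma_I\varsigma_{I'}$ for all $I,I'$.

All compounds of a totally positive matrix are balanced. Of the $2^{d^2}$ sign patterns of $W=W^{(1)}$, exactly $2^d$ are balanced.

### 4.1 An error that averaging does not remove

Let $\Psi:\mathbb R^d\to\mathbb R$ be a $C^1$ penalty. Its sensitivities to the partial sums $\Lambda_j$ are

$$c_j=\partial_j\Psi(\lambda)-\partial_{j+1}\Psi(\lambda),\qquad \partial_{d+1}\Psi:=0.$$

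**Theorem 4.2** (Non-concentration of the backpropagated gradient). *Let Assumptions 1 and 3 hold. Suppose that, for some $j_*<d$, the compound $W^{(j_*)}$ is not balanced and $c_{j_*}\ne0$. Then there is $c>0$ with the following property. For every $\beta>0$ there are $\delta>0$ and $m_0$ such that, for all $m\ge m_0$, all $1\le B\le e^{cm}$, and every entry $\vartheta$ of $W$ or $b$,*

$$\sup_{y\in\mathbb R}\ \mathbb P\big(|\partial_\vartheta\Psi(\hat\lambda)-y|\le\delta\big)\le\beta. \tag{5}$$

*If $\lambda_1\ge0$, the radius $\delta$ in equation 5 can be replaced by $e^{\delta\sqrt m}$.*

The choice $\Psi(\lambda)=\lambda_i$ covers individual exponents. Because of the supremum over $y$, no deterministic bias correction helps.

**Proof strategy.** An unbalanced compound allows a transversal tangency between the transported plane and the directions that the future suppresses. We show that near-tangencies of size $\varepsilon$ occur at rate $\varepsilon$, down to exponentially small scales, and that they do not cluster. It remains to exclude cancellation against the rest of the gradient, which may be enormous. For this we use that $\tanh'$ is even and $\tanh''$ is odd. Reversing the sign of one pre-activation preserves every Jacobian and reverses one term of the gradient.

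### 4.2 The exact criterion

**Proposition 4.3** (Balanced networks). *Let Assumptions 1 and 3 hold. If $W$ is balanced, then $\lambda_1<0$. If $W^{(j)}$ is also balanced, then $\nabla_\theta\hat\Lambda_j\to\nabla_\theta\Lambda_j$ in probability as $m\to\infty$, for each fixed $B$.*

**Corollary 4.4** (Consistency of the flossing gradient). *Let Assumptions 1 and 3 hold, and fix $B\ge1$ and $1\le k\le d$. Then*

$$\nabla_\theta\sum_{i\le k}\hat\lambda_i^2\ \longrightarrow\ \nabla_\theta\sum_{i\le k}\lambda_i^2\qquad\text{in probability as }m\to\infty$$

*if and only if $W^{(1)},\dots,W^{(k)}$ are all balanced. In particular, convergence fails whenever $\lambda_1\ge0$.*

## 5 A CONSISTENT GRADIENT

Let $\nabla^{[n]}\log R_t[i,i]$ be the gradient obtained by backpropagating through the last $n$ steps only, with both $h_{t-n}$ and $Q_{t-n}$ treated as constants. Let $\hat g_i^{[n]}$ be its average over $n\le t\le m$ and over the batch. Computing it requires no knowledge of the input law.

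**Theorem 5.1** (Logarithmic truncation). *Under Assumptions 1 and 2, for every $i$ and $1\le n\le m/2$,*

$$\big\|\hat g_i^{[n]}-\nabla_\theta\lambda_i\big\|_{L^2}\le C\rho^n+\frac{C^n}{\sqrt{mB}},\qquad \big\|\nabla_\theta\hat\lambda_i-\nabla_\theta\lambda_i\big\|_{L^2}\le\frac Cm+\frac{C^m}{\sqrt B}. \tag{6}$$

*In particular, for every sufficiently small $c>0$, the depth $n=\lceil c\log m\rceil$ gives error $O(m^{-c'})$ for some $c'>0$, already with $B=1$.*

By the chain rule, $\sum_i\partial_i\Psi(\hat\lambda)\,\hat g_i^{[n]}$ is then consistent for every $C^1$ penalty. The second bound shows that the exponential batch size in Theorem 4.2 is sharp up to the constant in the exponent.

## 6 DISCUSSION

**Implications for Lyapunov regularization.** The averaging window and the differentiation depth should be chosen separately. A longer window improves the estimate of an exponent. For the unbalanced networks of Theorem 4.2, differentiating through the whole window prevents the gradient from improving with it. Truncation at logarithmic depth restores consistency.

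**Limitations and open problems.** The proofs use the tanh activation and full-rank Gaussian inputs. Thus the regularity conjectured by Anonymous (2027) is established only in that case, and for dense $W$. Our constants are not explicit and depend on the width and the spectral gaps. The theorems therefore do not determine the size of the error in any published experiment, and we report no experiments. Gated cells, low-rank inputs, and the backpropagated gradient of the variance penalty remain open.

## A BACKGROUND

We use three published results.

**Theorem A.1** (Gol'dsheid & Margulis, 1989). *Consider i.i.d. matrices $A\in GL(d,\mathbb R)$ with $\log\|A\|$ and $\log\|A^{-1}\|$ integrable. If their support generates a Zariski dense semigroup, their $d$ Lyapunov exponents are distinct.*

**Theorem A.2** (Carbery & Wright, 2001, with equivalence of norms). *Let $p$ be a polynomial of degree at most $r$ in $n$ variables, with some coefficient of modulus at least one. Then $\operatorname{Leb}\{x\in[-1,1]^n:|p(x)|\le\eta\}\le C_{n,r}\,\eta^{1/r}$.*

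**Theorem A.3** (Rogozin, 1961). *Put $\mathcal Q(X)=\sup_y\mathbb P(|X-y|\le\delta)$. For independent real $X_l$, one has $\mathcal Q(\sum_lX_l)\le C\big(\sum_l(1-\mathcal Q(X_l))\big)^{-1/2}$, with $C$ universal.*

**The driving chain.** Let $\mathcal F_t$ be generated by $a_1,\dots,a_t$, and let $q_\theta(h,a)$ be the density of $a_t$ given $h_{t-1}=h$. Uniformly in $h\in\mathcal X$ and locally uniformly in $\theta$, this density is bounded below on bounded sets of $a$, and it and each of its derivatives are $O(e^{-c|a|^2})$. Hence, given $\mathcal F_{t-1}$, the state $h_t$ has a bounded density on $\mathcal X$, and each negative moment of $\det D_t$ is bounded.

**Compounds.** The matrix $A^{(j)}$ represents $A$ on $\wedge^j\mathbb R^d$, with basis $(e_I)$, and $(AA')^{(j)}=A^{(j)}A'^{(j)}$. For diagonal $D$, the compound is diagonal with entries $D^I=\prod_{l\in I}D_l$. A *$j$-plane* means a unit decomposable element of $\wedge^j\mathbb R^d$. The singular value decomposition gives $j$-planes $u_L,u_R$ with

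$$\Big\|\frac{A^{(j)}}{\|A^{(j)}\|}-u_Lu_R^\top\Big\|=\gamma_j(A):=\frac{s_{j+1}(A)}{s_j(A)},\qquad \gamma_d:=0. \tag{7}$$

Let $v_t^j$ be the wedge product of the first $j$ columns of $Q_t$. Then

$$f_t^j:=\sum_{i\le j}\log R_t[i,i]=\log\big|J_t^{(j)}v_{t-1}^j\big|,\qquad F^j:=\sum_{t\le m}f_t^j=\log\big|J_{0\to m}^{(j)}v_0^j\big|.$$

The $\theta$-derivative of $J_{0\to n}^{(j)}$ is bounded by $C^n$, and its least singular value is at least $c^n\prod_{t\le n}\det D_t$. Therefore

$$|\nabla_\theta f_n^j|\le C^n\exp\Big(C\sum_{t\le n}|\xi_t|\Big),\qquad \mathbb E|\nabla_\theta f_n^j|^2\le C^n. \tag{8}$$

These bounds are locally uniform in $\theta$, so finite-time expectations can be differentiated under the integral.

## B DEFERRED PROOFS FOR SECTION 3

Assumptions 1 and 2 are in force.

### B.1 Long products have smooth densities

**Lemma B.1.** *For every $r$ and $\theta_0$ there are $N$ and a neighborhood of $\theta_0$ on which the following holds. Given $h_0=h$, the pair $(M,a)=(WJ_{0\to N},\,a_{N+1})$ has a density $\varrho_\theta(h;M,a)$. It vanishes for $\|M\|>C$. Its derivatives in $(\theta,h,M)$ of orders $0,\dots,r$ are continuous and bounded by $Ce^{-c|a|^2}$.*

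*Proof. Step 1: diagonals detect every matrix.* Let $\mathcal Z$ be the space of matrices $Y$ such that $gYg^{-1}$ has zero diagonal for every finite product $g$ of matrices $D(a)W$, including the empty product. Conjugation by $D(a)W$ maps $\mathcal Z$ into itself, hence onto itself. Since $D(0)=I$, the space is invariant under conjugation by $W$ and by each $D(a)$.

The functions $D\mapsto D_i/D_l$, for $i\ne l$, are distinct. So $\mathcal Z$ is spanned by matrices $e_ie_l^\top$. But $We_ie_l^\top W^{-1}$ has diagonal entries $W_{pi}(W^{-1})_{lp}$, and these are not all zero. Thus $\mathcal Z=\{0\}$.

For $Y_t=J_tY_{t-1}J_t^{-1}$, consider the linear map

$$\mathcal O:Y_0\mapsto(\operatorname{diag}Y_t)_{0\le t\le n_0}.$$

If its kernel is nontrivial, appending suitable steps lowers the dimension of the kernel, because $\mathcal Z=\{0\}$. So $\mathcal O$ is injective for some $n_0$ and some $D_1,\dots,D_{n_0}$.

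Take a nonzero maximal minor of $\mathcal O$. Clear its denominators with a power of $\prod_t\det D_t$, and multiply by $\prod_{0\le t\le n_0}\prod_lh_{t,l}$. This gives a nonzero polynomial $p$ in $n_0+1$ consecutive states, with coefficients continuous in $W$. By Cramer's rule, near $\theta_0$,

$$\max_{0\le t\le n_0,\ l}|h_{t,l}(Y_t)_{ll}|\ge c\,|p|\,\Big(\prod_{t=1}^{n_0}\det D_t\Big)^{C}\|Y_0\|. \tag{9}$$

*Step 2: the phase is rarely stationary.* For a matrix $\Xi\ne0$, put $\Phi(a_1,\dots,a_N)=\operatorname{tr}(\Xi^\top M)/\|\Xi\|$. Then

$$\partial_{a_{t,l}}\Phi=-2h_{t,l}(Y_t)_{ll},\qquad Y_t=J_{0\to t}\,\Xi^\top WJ_{t\to N}/\|\Xi\|.$$

These $Y_t$ obey the recursion of Step 1, and $\|Y_t\|\ge c\prod_{s\le N}\det D_s$.

Take $N=N_1(n_0+1)$ and apply equation 9 in $N_1$ disjoint windows. Let $\mu$ be the probability measure proportional to $\exp(-c\sum_{t\le N}|a_t|^2)$. Under $\mu$, the windows are independent, the states have bounded densities, and $\prod_t\det D_t$ has all negative moments. Theorem A.2 gives

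$$\mu(|\nabla\Phi|\le\eta)\le C\eta^{\kappa N_1},$$

uniformly in $\Xi$, with $\kappa>0$ independent of $N_1$.

*Step 3: Fourier inversion.* The Fourier transform in $M$ of the desired density is

$$\int e^{\mathrm i\|\Xi\|\Phi}\prod_{t=1}^{N+1}q_\theta(h_{t-1},a_t)\,da_1\cdots da_N .$$

Each derivative of $\Phi$ is bounded. Each derivative of the amplitude is $O(\exp(-c\sum_{t\le N+1}|a_t|^2))$.

Split the integral with a smooth cutoff at $|\nabla\Phi|\asymp\eta$. By Step 2, the part with small gradient is at most $C\eta^{\kappa N_1}e^{-c|a|^2}$. On the other part, integrate by parts $r'$ times along $\nabla\Phi/|\nabla\Phi|^2$. This gives the bound $C(\|\Xi\|\eta^2)^{-r'}e^{-c|a|^2}$.

With $\eta=\|\Xi\|^{-1/4}$ and $r'$ large, the transform is $O(\|\Xi\|^{-\kappa N_1/4}e^{-c|a|^2})$. Each derivative in $(\theta,h)$ costs at most a factor $\|\Xi\|$, as does each derivative in $M$ after inversion. It suffices to choose $\kappa N_1/4>d^2+r$. The support is bounded because $\|M\|\le\|W\|^{N+1}$. □

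### B.2 Proof of Theorem 3.1

Fix $j$ and $r\ge2$. Let $P_\theta$ be the transition operator of $y_t=(h_t,\pm v_t^j)$ on the compact space $\mathcal X\times\operatorname{Gr}(j,d)$, and put $\mathcal K_\theta=P_\theta^{N+1}$.

*Step 1: smoothing.* For bounded measurable $g$,

$$\mathcal K_\theta g(h,V)=\int g\big(\tanh a,\,D(a)MV\big)\,\varrho_\theta(h;M,a)\,dM\,da .$$

A rotation of $V$ can be transferred to $\varrho_\theta$ by changing the variable $M$. Hence the derivatives of $\mathcal K_\theta g$ in $(\theta,h,V)$ up to order $r$ are bounded by $C\|g\|_\infty$. In particular, $\theta\mapsto\mathcal K_\theta$ is $C^{r-1}$ in operator norm.

The same argument shows that $S_\theta(y):=\mathbb E_y\sum_{t\le N+1}f_t^j$ is $C^r$. Indeed, its integrand $\log|(D(a)M)^{(j)}v|$ is bounded in modulus by $C(1+|a|+|\log|\det M||)$, and every power of this is integrable against the bounds of Lemma B.1.

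*Step 2: mixing.* Let $y_*$ consist of the state $(0,\dots,0,1,\dots,1)$, with $j$ zeros, and the plane $e_{\{1,\dots,j\}}$. From any start, the corresponding coordinate of $M^{(j)}v$ is almost surely nonzero. Take the first $j$ coordinates of $a$ near zero and the others large and positive. This reaches any given neighborhood $O$ of $y_*$ with positive probability. By continuity and compactness, $\inf_y\mathcal K_\theta(y,O)>0$.

For small $O$, Step 1 shows that two chains started in $O$ can be coupled in one $\mathcal K_\theta$-step with probability at least $1/2$. So $\mathcal K_\theta^2$ strictly contracts total variation, locally uniformly in $\theta$. There is therefore a unique invariant law $\nu_\theta$, and $\|P_\theta^n-\nu_\theta\|\le C\rho^n$. The eigenvalue $1$ of $\mathcal K_\theta$ is simple and isolated, so $\nu_\theta$ and $(I-\mathcal K_\theta+\nu_\theta)^{-1}$ are $C^{r-1}$ in $\theta$.

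*Step 3: proof of (ii).* Put $L_\theta=\nu_\theta(S_\theta)/(N+1)$. The corrector

$$\psi_\theta(y)=\sum_{n\ge1}\big(\mathbb E_yf_n^j-L_\theta\big)=\sum_{n\ge0}\big(\mathcal K_\theta^nS_\theta(y)-\nu_\theta(S_\theta)\big)$$

is bounded, and is $C^{r-1}$ in $\theta$ in the supremum norm. The variables

$$f_t^j-L_\theta+\psi_\theta(y_t)-\psi_\theta(y_{t-1}) \tag{10}$$

are martingale differences, bounded in modulus by $C(1+|\xi_t|)$. Hence $F^j/m\to L_\theta$ almost surely, and in $L^2$ uniformly in the start. Since $\|A^{(j)}\|\asymp\max_I|A^{(j)}e_I|$, it follows that $L_\theta=\Lambda_j$. As $r$ is arbitrary, every exponent is $C^\infty$.

For $j=1$, the stationary variance of equation 10 is $\sigma^2$ (Anonymous, 2027, Proposition D.14). Summing $N+1$ increments gives, with $y=(h,\pm v)$,

$$(N+1)\sigma^2=\iint\Big(\log|D(a)Mv|-(N+1)\lambda_1+\psi_\theta\big(\tanh a,\mathbb RD(a)Mv\big)-\psi_\theta(y)\Big)^2\varrho_\theta\,dM\,da\;\nu_\theta(dy).$$

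This is $C^{r-1}$ in $\theta$. Since $\sigma>0$, the scale $\sigma$ is $C^\infty$ too.

*Step 4: proof of (iii).* Write $n=l(N+1)+n'$ with $1\le n'\le N+1$, and put $g_\theta(y)=\mathbb E_yf_{n'}^j$. By equation 8 and compactness, $g_\theta$ is $C^1$ in $\theta$ in the supremum norm. This covers $l=0$. For $l\ge1$,

$$\mathbb E_yf_n^j=\Lambda_j+(\mathcal K_\theta-\nu_\theta)^lg_\theta(y).$$

By the product rule, the derivative of the last term is $O(l\rho^l)$. Subtracting the statements for $j=i$ and $j=i-1$ proves (iii).

*Step 5: proof of (i).* We have $q_\theta(h,a)\ge p_0q_*(a)$ for some $p_0\in(0,1)$ and some everywhere positive probability density $q_*$. Realize the chain by tossing an independent $p_0$-coin at each step. On success, draw $a_t$ from $q_*$, and otherwise from the residual kernel.

Cut time just before each success. The Jacobian products over the resulting blocks are i.i.d., with finite logarithmic moments and with exponents $\lambda_i/p_0$. Blocks of length one show that their support contains every $D(a)W$. By Lemma B.1, the semigroup generated by these matrices has positive Lebesgue measure, so it is Zariski dense. Theorem A.1 applies. □

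### B.3 Contraction and small angles

From now on, $N$ and $M=WJ_{0\to N}$ are those of Lemma B.1 with $r=2$.

**Lemma B.2.** *The following hold uniformly in $h_0$, $n\ge0$, $\eta>0$ and the $j$-plane $v$.*

*(i) $\mathbb P\big(\gamma_j(J_{0\to n})>\rho^n\big)\le C\rho^n$.*

*(ii) If a $j$-plane $\ell$ is a function of $(a_t)_{t>N}$ and of independent randomness, then $\mathbb P\big(|\langle\ell,M^{(j)}v\rangle|\le\eta\big)\le C\eta$.*

*(iii) $\mathbb P\big(|J_{0\to n}^{(j)}v|\le\eta\|J_{0\to n}^{(j)}\|\big)\le C\eta$.*

*Proof.* (i) The increments in equation 10 have bounded conditional exponential moments. By Chernoff's bound, any fixed deviation of $n^{-1}\log\|J_{0\to n}^{(j)}\|$ from $\Lambda_j$ has exponentially small probability. For $j<d$, use $\lambda_j>\lambda_{j+1}$ and the identity $\gamma_j(A)=\|A^{(j+1)}\|\|A^{(j-1)}\|/\|A^{(j)}\|^2$, where $A^{(0)}=1$.

(ii) For fixed $j$-planes $\ell$ and $v$,

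$$\operatorname{Leb}\big\{\|M\|\le C:\ |\langle\ell,M^{(j)}v\rangle|\le\eta\big\}\le C'\eta. \tag{11}$$

Indeed, after rotations the inner product is a $j\times j$ minor, and we may compare Lebesgue measure with Gaussian measure. The modulus of a Gaussian determinant is distributed as a product $\chi_1\cdots\chi_j$ of independent chi variables. The first has a bounded density and the others have integrable reciprocals, which proves equation 11.

Given $(M,a_{N+1})$, the law of $\ell$ depends only on $a_{N+1}$. Now integrate equation 11, using $\varrho_\theta\le Ce^{-c|a|^2}$.

(iii) For $n>N$, write $J_{0\to n}=AM$ with $A=J_{N\to n}W^{-1}$. Let $u_R$ be the right singular plane of $A$ in equation 7. Then

$$|J_{0\to n}^{(j)}v|\big/\|J_{0\to n}^{(j)}\|\ge c\,|\langle u_R,M^{(j)}v\rangle|,$$

and (ii) applies. For $n\le N$, apply Markov's inequality to the condition number. □

## C DEFERRED PROOFS FOR SECTION 4

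### C.1 Proof roadmap

Assumptions 1 and 3 are in force. A dot denotes $\partial_\vartheta$, so $(\dot W,\dot b)$ has one nonzero entry, equal to one. The sensitivity $x_t=\dot a_t$ is $\mathcal F_{t-1}$-measurable and satisfies

$$x_{t+1}=WD_tx_t+\dot Wh_t+\dot b,\qquad x_1=\dot Wh_0+\dot b. \tag{12}$$

Once the derivatives have been formed, we regard every quantity as a function of the sequence $(a_t)$.

Since $d\ge2$, we can fix a neuron $i$ with $\dot We_i=0$. We call the variables $\operatorname{sign}a_{t,i}$ the *free signs*. Neither the $D_t$ nor the $x_t$ depend on them. Viewing $F^j$ as a function of $W,D_1,\dots,D_m$, put $w_t^j=\partial F^j/\partial\log D_{t,i}$. The chain rule gives

$$\dot F^j=-2\sum_{t\le m}h_{t,i}\,x_{t,i}\,w_t^j+(\text{terms that do not depend on the free signs}). \tag{13}$$

Lemma C.1 locates a tangency at level $j_*$ alone. Lemma C.2 bounds $x_t$ from below. Lemma C.3 produces times at which the coefficient in equation 13 is large. Theorem A.3, applied to the free signs at those times, then finishes the proof.

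### C.2 A transversal tangency

**Lemma C.1.** *Suppose $W^{(j_*)}$ is not balanced. There are increasing chains of index sets $(K_j)$ and $(L_j)$, with $|K_j|=|L_j|=j$, and a point $D^*\in(0,1)^d$, such that the polynomials*

$$p_j(D):=(WDW)^{(j)}_{K_jL_j}=\sum_{|I|=j}W^{(j)}_{K_jI}\,W^{(j)}_{IL_j}\,D^I$$

*satisfy $p_{j_*}(D^*)=0$, $\ \partial_ip_{j_*}(D^*)\ne0$, and $p_j(D^*)\ne0$ for all $j\ne j_*$.*

*Proof.* Put $A=W^{(j_*)}$. Suppose that for all $K,L$ the sign of $A_{KI}A_{IL}$ is independent of $I$. Fix $L$ and set $\varsigma_I=\operatorname{sign}A_{IL}$. Then $\operatorname{sign}A_{KI}=\epsilon_K\varsigma_I$ for some signs $\epsilon_K$. Taking $I=L$ gives $\epsilon_K=\varsigma_L\varsigma_K$, so $A$ is balanced, a contradiction.

We can therefore choose $K_{j_*},L_{j_*}$ so that $p_{j_*}$ has coefficients of both signs. Extend these sets to chains arbitrarily. Evaluating near the indicator vectors of the sets $I$ shows that $p_{j_*}$ takes both signs on $(0,1)^d$. Its zero set disconnects the cube, and so has dimension $d-1$.

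Each $p_j$ is homogeneous of degree $j$, is affine in each variable, and contains every monomial $D^I$ with $|I|=j$. A nontrivial factorization of $p_{j_*}$ would have homogeneous factors in complementary sets of variables $S$ and $S^c$. Then $|I\cap S|$ would be the same for all $I$ of size $j_*$, which is impossible for $1\le j_*<d$. So $p_{j_*}$ is irreducible.

It does not divide the nonzero polynomial $\partial_ip_{j_*}$, which has lower degree. Nor does it divide another $p_j$: the quotient would have degree zero in every variable, although the total degrees differ. Its common zeros with any of these polynomials therefore form a set of dimension at most $d-2$. Choose a zero $D^*$ outside those sets. □

### C.3 The state sensitivity

Put $X_n=e^{\sqrt n}$ if $\lambda_1\ge0$, and $X_n=1$ otherwise.

**Lemma C.2.** *(i) $\mathbb P\big(\min_l|x_{t+1,l}|<\eta|x_t|\ \big|\ \mathcal F_{t-1}\big)\le C\sqrt\eta$.*

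*(ii) For large $n$ and $s+n/4\le t\le s+n$, $\ \mathbb P(|x_t|\ge cX_n\mid\mathcal F_s)\ge c$.*

*Proof.* (i) By equation 12, $x_{t+1,l}$ is a quadratic polynomial in $h_t$. The coefficient of $h_{t,p}^2$ is $-W_{lp}x_{t,p}$, which has modulus at least $c|x_t|$ for some $p$. Apply Theorem A.2.

(ii) First, $\mathbb P(|x_{t+1}|\ge c\mid\mathcal F_{t-1})\ge c$ for every $t\ge1$. If $|x_t|\ge1/(4\|W\|)$, this follows from (i). Otherwise it follows from equation 12, because $|\dot Wh_t+\dot b|\ge1/2$ with probability bounded below. This settles the case $\lambda_1<0$.

Let $\lambda_1\ge0$ and $u=s+3$. By the preceding bound and (i), the event $\min_l|x_{u,l}|\ge c$ has conditional probability at least $c$. Condition on $\mathcal F_{u-1}$, within this event. Then

$$x_t=Hx_{u+1}+z,\qquad H=WJ_{u\to t-1}W^{-1},$$

where $H$ and $z$ depend only on $a_{u+1},\dots,a_{t-1}$.

Let $u_L,u_R$ be top singular vectors of $H$. The quantity $\langle u_L,x_t\rangle/\|H\|$ is quadratic in $h_u$. Its coefficients include $-(W^\top u_R)_l\,x_{u,l}$, and one of these has modulus at least $c$. The joint density of $(h_u,a_{u+1})$ is at most $Ce^{-c|a_{u+1}|^2}$. Theorem A.2 and the Markov property give $\mathbb P(|x_t|\le\eta\|H\|)\le C\sqrt\eta$.

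By equation 3, $\liminf_{n'}\mathbb P_h(\log\|J_{0\to n'}\|\ge3\sqrt{n'})>0$ for every $h$. The density of $a_{u+1}$ is bounded below on the unit ball. Fatou's lemma, with $n'=t-u-2\ge n/5$, therefore gives $\mathbb P(\|H\|\ge cX_n)\ge c$ for large $n$, uniformly in the past. Now take $\eta$ small. □

### C.4 Near-tangencies in one block

**Lemma C.3.** *Suppose $W^{(j_*)}$ is not balanced. There is $\rho_0\in(0,1)$ with the following property. Let $n$ be large, $T=s+n\le m$, and $\rho_0^n\le\varepsilon\le1/n$. There are events $E_t$, for $s+n/3\le t\le s+2n/3$, determined by $a_1,\dots,a_T$ and an independent auxiliary variable, such that:*

*(i) $E_t$ does not depend on the free signs. On $E_t$, $\ |a_t|+|a_{t+1}|\le C$ and $|h_{t,i}x_{t,i}|\ge cX_n$.*

*(ii) $\mathbb P(\bigcup_tE_t\mid\mathcal F_s)\ge cn\varepsilon$.*

*(iii) Outside one event of probability at most $C\rho_0^n$, each $E_t$ implies $|w_t^{j_*}|\ge c/\varepsilon$ and $|w_t^j|\le C$ for $j\ne j_*$.*

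*Proof.* All probabilities are conditional on $\mathcal F_s$.

*Step 1: the events.* Draw an auxiliary matrix uniformly from the unit ball, and let $\omega^j$ be the normalized wedge product of its first $j$ columns. Let $\ell_t^j$ be the unit vector in the direction of $\big((J_{t\to T}W^{-1})^{(j)}\big)^\top\omega^j$. It depends only on $a_{t+1},\dots,a_T$ and $\omega$, and

$$\ell_t^j\ \parallel\ (D_{t+1}W^\top)^{(j)}\ell_{t+1}^j .$$

Iterating gives $|\langle\ell_t^j,W^{(j)}v\rangle|\ge c\,|\langle\ell_{t+N}^j,(WJ_{t\to t+N})^{(j)}v\rangle|$. Since $W$ is invertible, Lemma B.2(ii) shows that, for $t<T-N$ and every $\mathcal F_t$-measurable $j$-plane $u$,

$$\mathbb P\big(|\langle\ell_t^j,u\rangle|\le\eta\ \big|\ \mathcal F_t\big)\le C\eta. \tag{14}$$

Define

$$\tilde p_j(D)=\big\langle\ell_t^j,\ (WDW)^{(j)}v_{t-1}^j\big\rangle .$$

This polynomial is close to $\pm p_j$ when $v_{t-1}^j$ is close to $\pm e_{L_j}$ and $\ell_t^j$ is close to $\pm e_{K_j}$. By Lemma C.1, there are $\eta_0,c_0>0$ and a compact box $\mathcal B\subset(0,1)^d$ around $D^*$ with the following property. If all these distances are below $\eta_0$, then:

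- $|\partial_i\tilde p_{j_*}|\ge c_0$ on $\mathcal B$;
- $|\tilde p_j|\ge c_0$ on $\mathcal B$ for $j\ne j_*$;
- the range of $\tilde p_{j_*}$ on each segment crossing $\mathcal B$ in direction $i$ contains $[-c_0,c_0]$.

To obtain the last property, choose the $i$th side of the box first, and then take the other sides and $\eta_0$ much smaller.

For constants $c_1,C_1$ fixed in Step 2, let $E_t$ be the intersection of three events:

(a) every $v_{t-1}^j$ is within $\eta_0$ of $\pm e_{L_j}$, and $|x_{t,i}|\ge c_1X_n$;

(b) every $\ell_t^j$ is within $\eta_0$ of $\pm e_{K_j}$, and $|a_{t+1}|\le C_1$;

(c) $D_t\in\mathcal B$ and $\varepsilon\le|\tilde p_{j_*}(D_t)|\le2\varepsilon$.

Assertion (i) follows from this definition.

*Step 2: one-point estimate.* Events (a) and (b) do not involve $a_t$. Given $\omega$ and all other pre-activations, $a_t$ has density proportional to $q_\theta(h_{t-1},a)\,q_\theta(\tanh a,a_{t+1})$. On (b), this density is bounded above and below on $\{a:D(a)\in\mathcal B\}$. The map $a\mapsto D(a)$ is a local diffeomorphism there. Consequently,

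$$c\varepsilon\,\mathbf 1_{(a)\cap(b)}\ \le\ \mathbb P\big(E_t\ \big|\ \omega,(a_u)_{u\ne t}\big)\ \le\ C\varepsilon. \tag{15}$$

We next show that (a) and (b) hold together with probability at least $c$.

By equation 14, for a small fixed $\eta$, all the numbers $|\langle\ell_{t+1}^j,W^{(j)}e_{K_j}\rangle|$ exceed $\eta$ with probability at least $1/2$ given $\mathcal F_{t+1}$. Choose a bounded open set of values of $a_{t+1}$ on which the entries of $D_{t+1}$ decrease very rapidly in the order defined by $(K_j)$. On this set, $D_{t+1}^I/D_{t+1}^{K_j}$ is as small as we wish for all $j$ and all $I\ne K_j$ of size $j$. The recursion for $\ell_t^j$ then gives (b). Thus $\mathbb P((b)\mid\mathcal F_t)\ge c$.

The same construction applies to $a_{t-1}$, with Lemma B.2(ii) applied to $WJ_{t-N-2\to t-2}$. It shows that the first condition in (a) has probability at least some $c_2>0$ given $\mathcal F_{t-N-2}$. By iterating Lemma C.2(i), the event $|x_{t,i}|<\eta'|x_{t-N-1}|$ has conditional probability below $c_2/2$ for a small fixed $\eta'$. Lemma C.2(ii), applied at time $t-N-1$, now gives $\mathbb P((a))\ge c$ for a suitable $c_1$. Hence

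$$c\varepsilon\le\mathbb P(E_t)\le C\varepsilon. \tag{16}$$

*Step 3: two-point estimate.* Let $t'=t+g$ with $g\ge1$. We work at level $j_*$ and omit the superscript on vectors. Let $H$ be $(WJ_{t\to t'})^{(j_*)}$ divided by its norm, with $u_L,u_R,\gamma$ as in equation 7.

The vector $(W^{(j_*)})^\top\ell_t$ is parallel to $H^\top\ell_{t'}$, and $W^{(j_*)}v_{t'}$ is parallel to $Hv_t$. On $E_t$ we have $|\langle\ell_t,W^{(j_*)}v_t\rangle|\le C\varepsilon$, and likewise at $t'$. So on $E_t\cap E_{t'}$,

$$|\langle\ell_{t'},Hv_t\rangle|\le C\varepsilon\min\big(|H^\top\ell_{t'}|,\ |Hv_t|\big).$$

Put $z=\min(|\langle\ell_{t'},u_L\rangle|,\ |\langle u_R,v_t\rangle|)$. By equation 7, $z^2\le\gamma+C\varepsilon(z+\gamma)$. Therefore $z\le C(\varepsilon+\sqrt\gamma)$.

Set $\eta_g=\varepsilon+\rho^{g/2}$, with $\rho$ from Lemma B.2(i). On $E_t\cap E_{t'}$, at least one of the following events occurs:

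$$A_1=\{\gamma>C\rho^g\}\cup\{|\langle\ell_{t'},u_L\rangle|\le C'\eta_g\},\qquad A_2=\{|Hv_t|\le C'\eta_g\}.$$

Both have probability $O(\eta_g)$. For $A_1$, use Lemma B.2(i) and equation 14. For $A_2$, use Lemma B.2(iii).

The event $A_1$ does not involve $a_t$, so equation 15 gives $\mathbb P(E_t\cap A_1)\le C\varepsilon\eta_g$. The event $A_2$ belongs to $\mathcal F_{t'}$, so equation 14 gives $\mathbb P(E_{t'}\cap A_2)\le C\varepsilon\eta_g$. Hence

$$\mathbb P(E_t\cap E_{t+g})\le C\varepsilon\,(\varepsilon+\rho^{g/2}).$$

Together with equation 16 and $n\varepsilon\le1$, this shows that $\sum_t\mathbf 1_{E_t}$ has mean at least $cn\varepsilon$ and second moment at most $Cn\varepsilon$. The Cauchy–Schwarz inequality proves (ii).

*Step 4: the size of the derivative.* Apply equation 7 to $J_{t\to T}W^{-1}$ at level $j$. Since $T-t\ge n/3$, there is $\rho_1<1$ such that the following hold except with probability $C\rho_1^n$:

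$$\gamma_j\le C\rho_1^{2n},\qquad |\langle\omega^j,u_L\rangle|\ge\rho_1^n,\qquad |J_{T\to m}^{(j)}u_L|\ge\rho_1^n\|J_{T\to m}^{(j)}\|.$$

These use Lemma B.2(i), equation 11 and Lemma B.2(iii), respectively.

The first two bounds give $\ell_t^j=\pm u_R+O(\rho_1^n)$. Let $G$ be $(J_{t\to m}W^{-1})^{(j)}$ divided by its norm. The first and third bounds give $G=u'u_R^\top+O(\rho_1^n)$ for some unit vector $u'$. Thus

$$G^\top G=\ell_t^j(\ell_t^j)^\top+O(\rho_1^n).$$

Up to terms that do not involve $D_t$, $F^j$ equals $\log|G(WD_tW)^{(j)}v_{t-1}^j|$. Differentiating,

$$w_t^j=\frac{\tilde p_j(D_t)\,D_{t,i}\,\partial_i\tilde p_j(D_t)+O(\rho_1^n)}{\tilde p_j(D_t)^2+O(\rho_1^n)} .$$

Take $\rho_0=\rho_1^{1/4}$, so that $\rho_1^n=o(\varepsilon^2)$. The properties of $\mathcal B$ and a union bound over $t$ and $j$ prove (iii). □

### C.5 Proof of Theorem 4.2

Choose $c>0$ with $e^{2c}\rho_0<1$; this is the constant in the bound $B\le e^{cm}$. Given $\beta$, we will fix a large integer $r$ and then a much larger integer $Z_0$.

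*Blocks.* If $B\ge Z_0$, treat each sequence as one block of length $n=m$. Otherwise, cut $Z_0$ consecutive blocks of length $n=\lfloor m/Z_0\rfloor$ from each sequence. Let $Z\ge Z_0$ be the total number of blocks, and put $\varepsilon=Z_0/(nZ)$. For large $m$, uniformly in $B\le e^{cm}$,

$$\rho_0^n\le\varepsilon\le1/n,\qquad nZ\ge mB/2,\qquad Z\rho_0^n=o(1).$$

Apply Lemma C.3 to every block, with independent auxiliary variables. Call a block successful if some $E_t$ occurs in it. The bound in Lemma C.3(ii) holds conditionally on earlier blocks. So the number of successes dominates a binomial variable whose mean is a fixed positive multiple of $Z_0$. For $Z_0$ large in terms of $r$ and $\beta$, there are at least $r$ successes with probability at least $1-\beta/4$. The exceptional events of Lemma C.3(iii) have total probability $o(1)$.

*Large coefficients.* We have $\partial_\vartheta\Psi(\hat\lambda)=\sum_j\hat c_j\,\partial_\vartheta\hat\Lambda_j$, where $\hat c_j$ is $c_j$ evaluated at $\hat\lambda$. The $\hat c_j$ do not depend on the free signs. They converge to $c_j$ in probability, uniformly in $B$, by the $L^2$ convergence following equation 10.

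By equation 13, $\partial_\vartheta\Psi(\hat\lambda)$ is an affine function of the free signs. Outside an event of probability $o(1)$, the coefficient at every time at which $E_t$ occurs has modulus

$$\frac{2|h_{t,i}x_{t,i}|}{mB}\,\Big|\sum_j\hat c_jw_t^j\Big|\ \ge\ \frac{c_3X_n}{mB\,\varepsilon}\ \ge\ \frac{c_3X_n}{2Z_0}=:2\Delta .$$

*Conditioning.* Condition on everything except the free signs. This determines all coefficients and all events $E_t$. For large $m$, with probability at least $1-\beta/2$, we can select $r$ times in different blocks at which $E_t$ occurs and the coefficient has modulus at least $2\Delta$. No two of these are adjacent in the same sequence.

Now condition also on all unselected free signs. By the Markov property, the $r$ selected signs are independent. Each takes either value with probability bounded below, independently of $r$ and $Z_0$, because $a_t$ and $a_{t+1}$ are bounded on $E_t$.

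Theorem A.3 bounds the conditional probability of any interval of radius $\Delta$ by $C/\sqrt r$. Choose $r$ so that this is at most $\beta/2$. Then every interval of radius $\Delta$ has unconditional probability at most $\beta$.

Finally, $\Delta\ge c_3/(4Z_0)$ in all cases. If $\lambda_1\ge0$, then $X_n=e^{\sqrt n}$ with $n\ge m/(2Z_0)$, so $\Delta\ge e^{\delta\sqrt m}$ for small $\delta$ and large $m$. □

### C.6 Proof of Proposition 4.3

*Step 1: balance gives decay in mean.* Suppose $\operatorname{sign}W_{lp}=\epsilon\varsigma_l\varsigma_p$. Then $\epsilon^n\varsigma^\top J_{0\to n}\varsigma$ is the sum of the moduli of the entries of $J_{0\to n}$. Therefore

$$\mathbb E_h\|J_{0\to n}\|\le d\,\|\mathbb E_hJ_{0\to n}\|=d\,\|\nabla_h\mathbb E_hh_n\|.$$

Now $\mathbb E_hh_n=\int q_\theta(h,a)\,\mathbb E_{\tanh a}h_{n-1}\,da$. By mixing, the inner expectation is a constant plus $O(\rho^n)$. Differentiating $q_\theta$ gives

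$$\sup_h\mathbb E_h\|J_{0\to n}\|\le C\rho^n. \tag{17}$$

Hence $\lambda_1<0$, and $\sup_t\mathbb E|x_t|<\infty$ by equation 12.

*Step 2: an invariant cone.* It suffices to treat $B=1$. Suppose $W^{(j)}$ is balanced with signs $\varsigma_I$. Let $\mathcal C$ be the set of $v$ for which the numbers $\varsigma_Iv_I$ are nonzero and have a common sign. Every $J_t^{(j)}$ maps $\mathcal C$, and also a fixed neighborhood of $\pm e_{\{1,\dots,j\}}$, into $\mathcal C$. By Step 2 of Appendix B.2, $v_t^j$ enters $\mathcal C$ in finite time almost surely.

Condition on the history up to that time and restart the clock. The derivatives accumulated so far are now fixed and finite, and the constants below may depend on them.

Put $z_t=J_{0\to t}^{(j)}v_0^j$ and $\zeta_t(I)=\dot z_t(I)/z_t(I)$. Then

$$\zeta_t=\Pi_t\zeta_{t-1}+\phi_t,\qquad \Pi_t(I,I')=\frac{W^{(j)}_{II'}\,z_{t-1}(I')}{(W^{(j)}z_{t-1})(I)},$$

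where

$$\phi_t(I)=-2\sum_{l\in I}h_{t,l}x_{t,l}+\frac{\big((\partial_\vartheta W^{(j)})z_{t-1}\big)(I)}{(W^{(j)}z_{t-1})(I)} .$$

There is no cancellation in the denominators. So $\|\phi_t\|_\infty\le C(1+|x_t|)$, and $\Pi_t$ is a stochastic matrix whose rows are comparable within a fixed factor. Such a matrix contracts the oscillation $\operatorname{osc}\zeta=\max\zeta-\min\zeta$ by a fixed factor less than one. Hence $\sup_t\mathbb E\operatorname{osc}\zeta_t<\infty$. Moreover,

$$\dot f_t^j=\sum_Iv_t^j(I)^2\zeta_t(I)-\sum_Iv_{t-1}^j(I)^2\zeta_{t-1}(I),\qquad\text{so}\qquad |\dot f_t^j|\le\operatorname{osc}\zeta_{t-1}+\|\phi_t\|_\infty .$$

*Step 3: comparison with truncation.* The difference between the full derivative and the derivative truncated at depth $n$ obeys the same linear recursion. It starts from $\zeta_{t-n}$, and its forcing at time $u$ is at most $C\|J_{t-n\to u-1}\|\,|x_{t-n}|$. Equation 17 and the contraction of oscillations give

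$$\mathbb E\big|\nabla_\theta f_t^j-\nabla^{[n]}f_t^j\big|\le Cn\rho^n .$$

The proof of Theorem 5.1 does not use this proposition. Applying that theorem at fixed $n$ gives

$$\limsup_{m\to\infty}\ \mathbb E|\nabla_\theta\hat\Lambda_j-\nabla_\theta\Lambda_j|\le Cn\rho^n .$$

Let $n\to\infty$ and remove the conditioning. This yields convergence in probability. □

### C.7 Proof of Corollary 4.4

If the first $k$ compounds are balanced, apply Proposition 4.3 and the chain rule.

For the converse, the flossing penalty has $c_j=2(\lambda_j-\lambda_{j+1})$ for $j<k$, and $c_k=2\lambda_k$. The former are positive by Theorem 3.1(i). There are two cases.

*$W$ is balanced.* Then $\lambda_k\le\lambda_1<0$, so $c_1,\dots,c_k$ are all nonzero. Theorem 4.2 applies at any unbalanced level $j_*\le k$. Such a level satisfies $j_*<d$, because the scalar $W^{(d)}$ is always balanced.

*$W$ is not balanced.* Theorem 4.2 applies with $j_*=1$, unless $k=1$ and $\lambda_1=0$. In that remaining case, the gradient is $2\hat\lambda_1\nabla_\theta\hat\lambda_1$. By equation 3, $\sqrt m\,\hat\lambda_1$ has a nondegenerate normal limit. Theorem 4.2 with $\Psi(\lambda)=\lambda_1$ shows that $|\partial_\vartheta\hat\lambda_1|/\sqrt m\to\infty$ in probability. So the product diverges.

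The last assertion follows because a balanced $W$ has $\lambda_1<0$. □

## D DEFERRED PROOF FOR SECTION 5

*Proof of Theorem 5.1.* Put $g_t=\nabla^{[n]}\log R_t[i,i]$. Given $\mathcal F_{t-n}$, it is distributed as the full gradient at step $n$ of a network started from $(h_{t-n},Q_{t-n})$. Theorem 3.1(iii) and equation 8 give

$$\big|\mathbb E[g_t\mid\mathcal F_{t-n}]-\nabla_\theta\lambda_i\big|\le C\rho^n,\qquad \mathbb E|g_t|^2\le C^n .$$

The centered variables $g_t-\mathbb E[g_t\mid\mathcal F_{t-n}]$ are orthogonal when their times differ by at least $n$, and when they come from different sequences. Their average therefore has second moment at most $4nC^n/(mB)$. This proves the first bound in equation 6, after enlarging $C$.

For the full gradient, summing Theorem 3.1(iii) over time bounds the bias by $C/m$. Equation 8 and independence across sequences bound the variance by $C^m/B$. This proves the second bound.

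Finally, for $n=\lceil c\log m\rceil$, the first bound is $O\big(m^{-c\log(1/\rho)}+m^{c\log C-1/2}\big)$. Both powers are negative when $c$ is small enough. □
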